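\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amssymb,amsmath}
\usepackage{bbm}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\IND}{\mathbbm{1}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\hX}{\hat{X}}

\ShortHeadings{Regret lower bounds from a fixed number of rewards}{}
\firstpageno{1}

\begin{document}

\title{Regret lower bounds from a fixed number of rewards in the stochastic multi-armed bandit problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
This paper gives a short proof of the logarithmic lower bound of Salomon, Audibert and El Alaoui for $\alpha$-consistent bandit policies, which contains the bounds of Lai and Robbins and of Burnetas and Katehakis. We prove the full statement, in probability and not only in expectation. The proof changes the law of a deterministic number of rewards, whether or not the policy observes them, and applies the weak law of large numbers. It needs no stopped likelihood ratio, no maximal estimate and no entropy inequality. As by-products, we obtain an almost sure version of the bound and a version for Hannan consistent policies.
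\end{abstract}

\section{Introduction and notations}

In a multi-armed bandit problem, an agent repeatedly chooses between several sources of random rewards, called arms, and learns about an arm only by pulling it. The model goes back to \citet{Tho33} and \citet{Rob52}. An arm that looks poor may just have been unlucky, so a policy that is to do well in every environment has to come back to it. Lower bounds say how often.

The problem is specified by:
\begin{itemize}
\item $K\geq 2$ arms and a horizon $n$,
\item a known set $\Theta=\Theta_1\times\dots\times\Theta_K$, where each $\Theta_k$ is an arbitrary set of probability distributions on $[0,1]$,
\item an unknown environment $\theta=(\nu_1,\dots,\nu_K)\in\Theta$.
\end{itemize}
Under $\Pro_\theta$, the variables $X_{k,s}$ ($1\leq k\leq K$, $s\geq 1$) are independent and $X_{k,s}$ has law $\nu_k$. The $s$-th pull of arm $k$, if it takes place, yields $X_{k,s}$. A policy selects the arm of each round as a measurable function of the earlier choices and rewards and of a random seed $U$. The seed is independent of the $X_{k,s}$ and its law does not depend on $\theta$. Unless otherwise stated, the policy may depend on the horizon $n$.

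We write $T_k(t)$ for the number of pulls of arm $k$ in the first $t$ rounds, $\mu_k$ for the mean of $\nu_k$, $\mu^*=\mu_{k^*}$ for the largest mean, and $\Delta_k=\mu^*-\mu_k$. Arm $k$ is suboptimal if $\Delta_k>0$. The expected regret is
\begin{equation}\label{er}
\E_\theta[R_n]=\sum_{k=1}^K\Delta_k\,\E_\theta[T_k(n)].
\end{equation}
The cost of ruling out a suboptimal arm is governed by
$$
D_k(\theta)=\inf\left\{KL(\nu_k,\tnu_k):\ \tnu_k\in\Theta_k,\ \int x\,d\tnu_k(x)>\mu^*\right\},
$$
where $KL$ is the Kullback-Leibler divergence.

\citet{LaiRo85}, and then \citet{BurKat96} in wider models, considered policies whose expected regret is $o(n^a)$ for every $a>0$ and every environment. They showed that $T_k(n)\geq(1-\varepsilon)\log n/D_k(\theta)$ with probability tending to one. \citet{SAE11} required the regret condition only for $a>\alpha$, and proved that the bound survives with an extra factor $1-\alpha$. This is the theorem we prove again. Their argument is the classical one. It changes measure with the likelihood ratio of the $T_k(n)$ rewards actually observed. Since that number is random and depends on the rewards, the law of large numbers does not apply directly, and the running maximum of the log-likelihood ratio has to be controlled. Another derivation by change of measure, for consistent policies in arbitrary models, is given by \citet{FanGly21}.

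The usual short proof today is that of \citet{GMS19}, which combines the chain rule for the divergence between two histories with the data-processing inequality. A variant appears in \citet[Chapter 16]{LatSze20}, and the same route is taken by \citet{Bal26} and \citet{Ram26}. It yields a bound on $\E_\theta[T_k(n)]$, which is only the weaker half of the theorem: such a bound leaves open that $T_k(n)$ is small with probability $1/2$.

Our proof gets the whole theorem with less machinery than either approach. The event $\{T_k(n)\leq m\}$ involves only the first $m$ rewards of arm $k$. We change the law of all $m$ of them, including those that are never observed. The likelihood ratio is then a product of a fixed number of i.i.d.\ factors, and it does not involve the policy at all.

The ingredients have known sources. The alternative environment and the use of Markov's inequality in it are those of \citet{LaiRo85}. Combining a fixed-sample likelihood ratio with the weak law is the standard proof of the strong converse in Stein's lemma \citep[see, e.g.,][Section 4.3]{Jak18}. \citet[Section 5.1]{SAE11} themselves change the law of a deterministic number of rewards for another result, but they bound the ratio by its worst value, which does not give the constant $D_k(\theta)$. A link between bandit policies and fixed-sample statistics also appears in \citet{Ram26}, who uses it to characterize when the bound is attainable. Our point is that the fixed-sample ratio already gives the sharp theorem, so that the sequential part of the classical proof can be deleted.

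Section \ref{alpha} contains the theorem and its complete proof. The later sections are complements: Section \ref{as} makes the bound almost sure, and Section \ref{hannan} deals with Hannan consistency and with the sharpness of the factor $1-\alpha$.

Throughout, $\lfloor x\rfloor$ is the integer part of $x$. If $\nu$ has a density $g$ with respect to $\tnu$, then $KL(\nu,\tnu)=\int\log g\,d\nu$, and otherwise $KL(\nu,\tnu)=+\infty$. In the first case $g>0$ holds $\nu$-almost surely, and the negative part of $\log g$ is at most $1/g$, whose $\nu$-integral is at most $1$. A finite divergence therefore means that $\log g$ is $\nu$-integrable.

\section{The logarithmic bound for $\alpha$-consistent policies}\label{alpha}

We first recall the class of policies, and then state Theorem 8 of \citet{SAE11}.

\begin{defi}
Let $\alpha\in[0,1]$. We call a policy $\alpha$-consistent when $\E_\theta[R_n]=o(n^a)$ for all $a>\alpha$ and all $\theta\in\Theta$.
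\end{defi}

\begin{theo}\label{main}
Let $k$ be a suboptimal arm of $\theta\in\Theta$, with $0<D_k(\theta)<+\infty$. Every $\alpha$-consistent policy satisfies
$$
\forall\varepsilon>0,\quad \lim_{n\to+\infty}\Pro_\theta\left[T_k(n)\geq(1-\varepsilon)\frac{(1-\alpha)\log n}{D_k(\theta)}\right]=1,
$$
and
$$
\liminf_{n\to+\infty}\frac{\E_\theta[T_k(n)]}{\log n}\geq\frac{1-\alpha}{D_k(\theta)}.
$$
\end{theo}

We will exhibit a weight $Y_n$ that tends to infinity, although its integral over the event that arm $k$ is rarely pulled tends to zero.\\

\begin{proof}
Set $b=(1-\varepsilon)(1-\alpha)/D_k(\theta)$. We may assume $\alpha<1$ and $\varepsilon<1$, so that $b>0$ and $bD_k(\theta)<1-\alpha$. By definition of $D_k(\theta)$, we can choose $\tnu_k\in\Theta_k$ with mean above $\mu^*$, and then a real $a$, such that
$$
\alpha<a<1-bI,\qquad\text{where } I=KL(\nu_k,\tnu_k).
$$
Let $\tth\in\Theta$ be $\theta$ with $\nu_k$ replaced by $\tnu_k$. All arms other than $k$ are suboptimal in $\tth$, so \eqref{er} and $\alpha$-consistency give $\E_{\tth}[n-T_k(n)]=o(n^a)$.

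Let $m=\lfloor b\log n\rfloor$, with $n$ large enough that $1\leq m<n$, and set
$$
A_n=\{T_k(n)\leq m\},\qquad L_m=\prod_{s=1}^m\frac{d\nu_k}{d\tnu_k}(X_{k,s}),\qquad Y_n=\frac{n-m}{n^aL_m}.
$$
The rewards $X_{k,s}$ with $s>m$ are not seen until arm $k$ has been selected for the $(m+1)$-th time, so they have no influence on whether this selection occurs by round $n$. Hence $A_n$ is determined by $X_{k,1},\dots,X_{k,m}$, the rewards of the other arms, and $U$. By independence, the joint law of these variables under $\Pro_\theta$ has density $L_m$ with respect to their joint law under $\Pro_{\tth}$. As $n-T_k(n)\geq n-m$ on $A_n$, we get
\begin{equation}\label{key}
\E_\theta\left[\frac{n-m}{L_m}\,\IND_{A_n}\right]=(n-m)\,\Pro_{\tth}\big(A_n\cap\{L_m>0\}\big)\leq\E_{\tth}[n-T_k(n)].
\end{equation}
Dividing by $n^a$ shows that $\E_\theta[Y_n\IND_{A_n}]\to0$.

Under $\Pro_\theta$, $\log L_m$ is a sum of $m$ i.i.d.\ integrable variables of mean $I$. By the weak law of large numbers,
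\begin{equation}\label{lln}
\frac{\log Y_n}{\log n}\longrightarrow 1-a-bI>0
\end{equation}
in probability. Therefore
$$
\Pro_\theta\big(T_k(n)\leq b\log n\big)=\Pro_\theta(A_n)\leq\Pro_\theta(Y_n<1)+\E_\theta[Y_n\IND_{A_n}]\longrightarrow0,
$$
which gives the first statement. The second follows from $\E_\theta[T_k(n)]\geq(1-\Pro_\theta(A_n))\,b\log n$ on letting $n\to+\infty$ and then $\varepsilon\to0$.
\end{proof}

Note that \eqref{key} concerns one horizon at a time, which is why the policy may know $n$. The laws $\nu_k$ and $\tnu_k$ need not be equivalent, and the rewards need not be bounded as long as they have finite means. The case $\alpha=0$ is the theorem of \citet{BurKat96}.

\section{An almost sure bound}\label{as}

When the policy does not use the horizon, all the $T_k(n)$ belong to a single infinite game, and one can ask for a bound along each trajectory. Almost sure asymptotics are known for particular policies \citep{CowKat15,FanGly22}. A lower bound for all $\alpha$-consistent policies follows from the preceding proof, with the strong law in place of the weak one.

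\begin{prop}
In the setting of Theorem \ref{main}, if the policy does not depend on the horizon, then
$$
\liminf_{n\to+\infty}\frac{T_k(n)}{\log n}\geq\frac{1-\alpha}{D_k(\theta)}\qquad\Pro_\theta\text{-almost surely.}
$$
\end{prop}

\begin{proof}
Keep the preceding notations and pick $a'\in(\alpha,a)$. By \eqref{key} and $\alpha$-consistency, $\E_\theta[Y_n\IND_{A_n}]=O(n^{a'-a})$, which is summable along $n=2^j$. So $Y_n\IND_{A_n}\to0$ almost surely along this sequence. By the strong law, \eqref{lln} holds almost surely, and then $Y_n\to+\infty$. Thus, almost surely, only finitely many of the events $A_{2^j}$ occur. For $j$ large and $2^j\leq n<2^{j+1}$, this gives
$$
T_k(n)\geq T_k(2^j)>b\log(2^j)>b\log(n/2).
$$
It remains to let $\varepsilon$ tend to zero along a sequence.
\end{proof}

\section{Hannan consistency and slow exploration}\label{hannan}

A policy is Hannan consistent if $\E_\theta[R_n]=o(n)$ for all $\theta\in\Theta$. We first show what Inequality \eqref{key} says about such policies. We then give a short proof of two companion results of \citet{SAE11}: the factor $1-\alpha$ has the right order, and Hannan consistency does not force a logarithmic bound.

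\subsection{A lower bound for any sublinear regret}

In general, $(1-\alpha)\log n$ is replaced by the logarithm of the ratio between the horizon and the regret in the alternative environment.

\begin{prop}
Let $k$ be a suboptimal arm of $\theta\in\Theta$. Let $\tth\in\Theta$ be obtained by replacing $\nu_k$ with a law $\tnu_k$ of mean $\tilde\mu>\mu^*$ such that $I=KL(\nu_k,\tnu_k)<+\infty$. For a Hannan consistent policy, set $r_n=1+\E_{\tth}[R_n]$. Then, for all $b>0$ with $bI<1$,
$$
\lim_{n\to+\infty}\Pro_\theta\left[T_k(n)>b\log\frac{n}{r_n}\right]=1.
$$
\end{prop}

\begin{proof}
Take $m=\lfloor b\log(n/r_n)\rfloor$, which tends to infinity and is $o(n)$. Define $A_n$ and $L_m$ as before, and set $Y_n=(n-m)/(r_nL_m)$. The derivation of \eqref{key} applies to any integer $1\leq m<n$. Together with \eqref{er}, it gives $\E_\theta[Y_n\IND_{A_n}]\leq1/(\tilde\mu-\mu^*)$. By the weak law, $\log Y_n/\log(n/r_n)\to1-bI>0$ in probability, so $Y_n\to+\infty$ in probability. For any $y>0$,
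$$
\Pro_\theta(A_n)\leq\Pro_\theta(Y_n<y)+\frac{1}{y(\tilde\mu-\mu^*)}.
$$
Let $n$, and then $y$, tend to infinity.
\end{proof}

\subsection{Policies that explore little}

Let $f_1,\dots,f_K$ be nonnegative nondecreasing functions, and let $\hX_{k,s}$ be the average of $X_{k,1},\dots,X_{k,s}$. The extended {\sc ucb} policy \citep{AuCeFi02,SAE11} starts with one pull of each arm. At each later round $t$, it selects an arm $k$ maximizing $B_{k,T_k(t-1),t}$, where
$$
B_{k,s,t}=\hX_{k,s}+\sqrt{\frac{f_k(t)}{s}}.
$$
\citet{SAE11} analyse it by peeling. A union bound is enough if one leaves a margin below $\mu^*$, as in \citet[Chapter 8]{LatSze20}. We use the inequality of \citet{Hoe63}: for $x\geq0$, each of the events $\{\hX_{k,s}\geq\mu_k+x\}$ and $\{\hX_{k,s}\leq\mu_k-x\}$ has probability at most $e^{-2sx^2}$.

\begin{lemm}\label{ucb}
Let $k$ be a suboptimal arm and $d=\Delta_k/3$. The extended {\sc ucb} policy satisfies
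$$
\E_\theta[T_k(n)]\leq1+\frac{f_k(n)}{d^2}+\frac{1}{2d^2}\left(1+\sum_{t=1}^ne^{-2f_{k^*}(t)}\right).
$$
If every arm has a deterministic reward, then $T_k(n)\leq1+f_k(n)/d^2$ almost surely.
\end{lemm}

\begin{proof}
Suppose that arm $k$ is selected at a round $t$ with $K<t\leq n$, and let $s=T_k(t-1)$. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $s\leq f_k(n)/d^2$,
\item[(ii)] $\hX_{k,s}\geq\mu_k+d$,
\item[(iii)] $B_{k^*,u,t}\leq\mu^*-d$ for some $u\geq1$.
\end{itemize}
Otherwise we would have $B_{k,s,t}<\mu_k+2d=\mu^*-d<B_{k^*,T_{k^*}(t-1),t}$.

Different pulls have different values of $s\geq1$. So (i) accounts for at most $f_k(n)/d^2$ pulls, and (ii) for at most $\sum_{s\geq1}e^{-2sd^2}\leq1/(2d^2)$ pulls in expectation. For each $t$, the probability of (iii) is at most
$$
\sum_{u\geq1}\exp\left(-2u\Big(d+\sqrt{f_{k^*}(t)/u}\Big)^2\right)\leq e^{-2f_{k^*}(t)}\sum_{u\geq1}e^{-2ud^2}\leq\frac{e^{-2f_{k^*}(t)}}{2d^2}.
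$$
Summing over $t$ and counting the initial pull gives the first bound. With deterministic rewards, (ii) and (iii) have probability zero, which gives the second.
\end{proof}

To apply the lemma, take $K=2$ and assume that $\Theta_1$ and $\Theta_2$ contain the Dirac measures $\delta_x$ and the Bernoulli laws. Let $\theta=(\delta_{1/2},\delta_0)$. A law on $[0,1]$ with mean above $1/2$ puts mass less than $1/2$ on $0$, and Bernoulli laws approach this value. Hence $D_2(\theta)=\log2$.

First let $f_1(t)=f_2(t)=\frac{1-\alpha}{2}\log t$, with $\alpha\in[0,1)$. The sum in Lemma \ref{ucb} is at most $n^\alpha(1+\log n)$, so the policy is $\alpha$-consistent. In $\theta$ it satisfies $T_2(n)\leq1+18(1-\alpha)\log n$. The dependence of Theorem \ref{main} on $\alpha$ is thus optimal up to a constant factor.

Now let $f_1=f_2=f$, where $f(n)=o(n)$ tends to infinity as slowly as we like. The terms of the sum tend to zero, so the sum is $o(n)$ and the policy is Hannan consistent. In $\theta$ it satisfies $T_2(n)\leq1+36f(n)$. No logarithmic bound can therefore hold for all Hannan consistent policies and all environments.

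\end{document}
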